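# Short Proofs of the Limits of Learning Spiked Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Waber, Mousavi-Hosseini and Erdogdu bounded the cost of learning a Gaussian single-index model whose input covariance has a spike correlated with the target. We give short, self-contained proofs of all their main results. The Correlational Statistical Query (CSQ) and Statistical Query (SQ) lower bounds both follow from one moment inequality, with no packing, statistical dimension or likelihood ratio. The information-theoretic bound follows from one comparison with pure noise. The guarantee for online SGD follows from one Taylor expansion, with no stopping time or martingale inequality, and it gives strong recovery by the last iterate.

## 1. Introduction

A covariance spike that points partly along the target makes a single-index model easier to learn. Waber, Mousavi-Hosseini and Erdogdu [18] quantified this effect for the model

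$$y=f\Big(\frac{\langle u^\star,x\rangle}{\|\Sigma^{1/2}u^\star\|}\Big)+\xi,\qquad x\sim\mathcal N(0,\Sigma),\qquad \xi\sim\mathcal N(0,\sigma^2). \tag{1.1}$$

Here the link $f$ is square integrable under the standard Gaussian measure $\gamma$, the noise is independent of $x$, and $\sigma>0$. The covariance is known to the learner and has the form studied in [14]:

$$\Sigma=\frac{I_d+\kappa\theta\theta^\top}{1+\kappa},\qquad \kappa\asymp d^{r_2},\qquad \langle u^\star,\theta\rangle\asymp d^{-r_1}, \tag{1.2}$$

with unit vectors $u^\star,\theta$, and with $r_1\in[0,1/2]$ and $r_2\in[0,1]$. The rates are governed by $r:=\max\{r_1-r_2/2,0\}$.

The main result of [18] consists of three lower bounds and two upper bounds. We reprove all five, under the numbers they carry there. Beyond textbook analysis, we use only the facts about Hermite polynomials and the sphere listed in Section 3.3.

### 1.1. Contributions

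- **One inequality for both query lower bounds.** The proofs in [18] build a packing and then invoke a CSQ lemma [4, 17], the statistical dimension theorem [10] and a likelihood ratio expansion [5]. We instead bound the moments of a single query over a random direction, using Cauchy–Schwarz and a one-dimensional integral (Lemma 8). The packing route also needs a bound on the $\chi^2$-divergence between the planted and null laws, which [18, Lemma 22] takes to be 1. In our proof this divergence may be infinite.

- **An information-theoretic bound without metric entropy.** Comparing the labels with pure noise replaces the packings, the coverings and the Yang–Barron method.

- **A moving barrier for online SGD.** The analysis in [18] uses truncation, hitting times, and the Freedman, Doob and Bihari–LaSalle inequalities. It reaches weak recovery and refers to [2] for the descent phase. We track one smooth function of the distance between the overlap and a deterministic barrier. This treats both phases at once, under weaker moment assumptions (Proposition 10).

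## 2. Related work

Answering every query with its null expectation is the usual strategy in SQ lower bounds [10, 13]. Dudeja and Hsu [9] bound the fraction of hidden directions that one query can detect in tensor PCA. Brennan et al. [3] bound the statistical dimension through high moments of the pairwise correlation, and the tensor power computation that opens Lemma 8 appears in their work.

The closest precedent for our SQ proof is that of Diakonikolas, Kane, Ren and Sun [7], extended to labelled data in [6]. They remove the finite $\chi^2$ assumption for a uniformly random hidden subspace. To do so, they truncate the hidden law, estimate the Hermite degrees separately, and control the remainder through the divergence of the mixture. We keep all degrees together and let the density of the sphere absorb the resulting pole. The generative exponent and the kernel $\sum_j\lambda_j^2m^j$ are due to Damian et al. [5].

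The form of Fano's inequality that needs no packing is known [8, 11], and we only apply it. For constant alignment, Wang [19] studies the same prior on directions and proves a minimax bound by packing.

The drift computation for spherical SGD, and the comparison with a deterministic recursion, come from Ben Arous, Gheissari and Jagannath [2]. The rate from a warm start is also stated in [12]. Ren and Lee [16] streamline the comparison into stochastic Gronwall lemmas, which still use stopping times and maximal inequalities. Smooth test functions are a classical tool for Markov chains, but we do not know of an earlier use of the barrier argument for this problem. The tensor power iteration and its doubling analysis are from [5]. We include a proof so that nothing is imported.

## 3. Preliminaries

Throughout, $d$ is large and the number of queries $q$ is at most polynomial in $d$. Constants may depend on the link, the exponents, $\sigma$, the accuracy $\delta$ and the constants in (1.2).

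### 3.1. Statistical queries

A CSQ oracle with tolerance $\tau$ receives a function $\psi$ of the input with $\mathbb E\psi^2=1$. It returns $\mathbb E[y\psi]$ up to an error of at most $\tau$.

The oracle $\mathrm{VSTAT}(n)$, with $n\ge1$, receives a $[0,1]$-valued function $\phi$ of the input and the label. It returns $\mu=\mathbb E\phi$ up to an error of at most

$$\max\Big\{\frac1n,\sqrt{\frac{\mu(1-\mu)}n}\Big\}.$$

We call an answer within the allowed error *legal*. Learners may be adaptive and randomized. They must succeed with probability at least $2/3$, for every target and every oracle that gives legal answers.

### 3.2. Reduction to isotropic inputs

Write $\alpha=\langle u^\star,\theta\rangle$. We assume that $|\alpha|$ is bounded away from 1. This is automatic when $r_1>0$, and it matters only for Theorem 5, which fails if $u^\star=\theta$.

**Lemma 1 (Whitening).** *Put $z=\Sigma^{-1/2}x$ and $u=\Sigma^{1/2}u^\star/\|\Sigma^{1/2}u^\star\|$. Then*

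$$y=f(\langle u,z\rangle)+\xi,\qquad z\sim\gamma_d:=\mathcal N(0,I_d),\qquad a:=|\langle u,\theta\rangle|\asymp d^{-r}.$$

*Moreover, $1-a\gtrsim1$ if $r_1\ge r_2/2$, and $a\to1$ otherwise.*

**Proof.** Since $\Sigma^{1/2}\theta=\theta$ and $\|\Sigma^{1/2}u^\star\|^2=(1+\kappa\alpha^2)/(1+\kappa)$,

$$a^2=\frac{(1+\kappa)\alpha^2}{1+\kappa\alpha^2},\qquad 1-a^2=\frac{1-\alpha^2}{1+\kappa\alpha^2}.$$

Now use $\kappa\alpha^2\asymp d^{r_2-2r_1}$. □

The change of variables is invertible, so samples and queries transfer in both directions. The unknown is now a point of

$$S=\{u\in\mathbb S^{d-1}:|\langle u,\theta\rangle|=a\},$$

and $da^2\gtrsim1$ because $r\le1/2$. Let $P_u$ be the law of $(z,y)$, and let $P_0$ be the product of its two marginals, which does not depend on $u$. We write $\mathbb E_u$ and $\mathbb E_0$ for the corresponding expectations.

**Definition 2 (Learning the direction).** *Fix $\delta>0$. A unit vector $\hat u$ learns $u$ if $|\langle\hat u,u\rangle|\ge a+\delta$.*

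For $r>0$ we have $a\to0$, so this is recovery with constant overlap. For $r=0$, it asks the learner to improve on $\theta$, which it already knows.

### 3.3. Hermite polynomials and random directions

Let $h_j$ be the orthonormal Hermite polynomials. We use three standard facts [15, Chapter 11]. Polynomials are dense in $L^2(\gamma_d)$. For a unit vector $u$, the function $h_j(\langle u,\cdot\rangle)$ is orthogonal to all polynomials of degree less than $j$. For unit vectors $u,u'$,

$$\mathbb E\big[h_j(\langle u',z\rangle)\,\big|\,\langle u,z\rangle\big]=\langle u,u'\rangle^j\,h_j(\langle u,z\rangle). \tag{3.1}$$

With $W=\langle u,z\rangle$, set $\zeta_j(y)=\mathbb E[h_j(W)\mid y]$ and $\lambda_j^2=\mathbb E\zeta_j(y)^2\le1$. The *information exponent* $l^\star=\mathrm{IE}(f)$ is the least $j\ge1$ with $\mathbb E[f(W)h_j(W)]\ne0$. The *generative exponent* $k^\star$ is the least $j\geq1$ with $\lambda_j\ne0$.

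All lower bounds use the same prior $\pi$ on $S$:

$$u=a\theta+\sqrt{1-a^2}\,v,\qquad v\text{ uniform on the unit sphere of }\theta^\perp.$$

A coordinate of $v$ has density $c_d(1-s^2)^{d/2-2}$ on $[-1,1]$, where

$$c_d=\frac{\Gamma(\frac{d-1}2)}{\Gamma(\frac12)\,\Gamma(\frac{d-2}2)}\le\frac{\sqrt{d/2}}{\Gamma(\frac12)}.$$

It exceeds $\delta$ with probability at most $e^{-(d-1)\delta^2/2}$ [1, Lemma 2.2]. Since $|\langle\hat u,u\rangle|\le a+|\langle\hat u,v\rangle|$, every $\hat u$ independent of $u\sim\pi$ satisfies

$$\mathbb P(\hat u\text{ learns }u)\le2e^{-(d-1)\delta^2/2}. \tag{3.2}$$

## 4. Main Results: Query and Sample Bounds for the Spiked Model

The query lower bounds are proved in Appendix A, the information-theoretic bound in Appendix B, and the upper bounds in Appendix C.

### 4.1. Lower bounds

**Theorem 3 (CSQ lower bound).** *Let $l^\star\ge3$. Suppose that a learner makes $q$ correlational queries and, for every target in*

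$$\big\{z\mapsto g(\langle u,z\rangle):u\in S,\ \|g\|_{L^2(\gamma)}=1,\ \mathrm{IE}(g)=l^\star\big\},$$

*returns a nonzero function with squared $L^2$ error at most 1. Then*

$$\tau\lesssim\begin{cases}d^{-rl^\star}&\text{if }r<1/4,\\[2pt] \big(\log(qd)/d\big)^{l^\star/4}&\text{if }r\ge1/4.\end{cases}$$

**Remark.** The zero function has error exactly 1 on every target, so it must be excluded, as it implicitly is in [18]. No other restriction is placed on the output.

**Theorem 4 (SQ lower bound).** *Let the model have generative exponent $k^\star\ge3$. If an algorithm learns the direction with $\mathrm{poly}(d)$ queries to $\mathrm{VSTAT}(n)$, then*

$$n\gtrsim\begin{cases}d^{2rk^\star}&\text{if }r<1/4,\\[2pt] (d/\log d)^{k^\star/2}&\text{if }r\ge1/4.\end{cases}$$

**Theorem 5 (Information-theoretic lower bound).** *If $r_1\ge r_2/2$, every estimator that learns the direction needs $n=\Omega(d)$ samples. If $r_1<r_2/2$, then $|\langle\theta,u\rangle|\to1$, and only the trivial bound $n=\Omega(1)$ remains.*

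**Remark.** In the first case we may fix $\delta\le(1-a)/2$, by Lemma 1. So $\Omega(d)$ samples are also needed to bring $\|\hat u-u\|^2$ below a small constant.

### 4.2. Upper bounds

**Theorem 6 (CSQ upper bound).** *Let $l^\star\ge3$, fix $\delta\in(0,1)$, and let $\varepsilon>0$ be at most a small constant. Started at the spike, versions of online SGD and of tensor power iteration each return $\hat u$ with $|\langle\hat u,u\rangle|\ge1-\delta$, with probability $1-O(\varepsilon)$, from*

$$n=O\big(d^{2r(l^\star-2)+1}/\varepsilon\big)$$

*samples.*

**Remark.** Taking $\varepsilon=1/\log d$ gives the rate $\tilde O(d^{2r(l^\star-2)+1})$ of [18], with success probability $1-o(1)$. The labels are used unchanged if they have a finite moment of order above four, and are clipped otherwise. The proof also covers the general losses considered in [18]; see Appendix C.2.

**Corollary 7 (SQ upper bound).** *If $k^\star\ge3$, then after a transformation of the labels the same guarantee holds with $n=O(d^{2r(k^\star-2)+1}/\varepsilon)$.*

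## 5. Conclusion

Two observations account for most of the simplification.

1. *A continuous prior is easier to handle than a packing.* Two independent directions are so rarely close that the correlation of a hypothesis with itself never has to be bounded.

2. *The drift of SGD matters only near a barrier.* A test function that is flat elsewhere ignores the rest of the sphere, so the process never has to be stopped.

**Future directions.** We have not addressed the gap between the upper and lower bounds of [18]. It would also be useful to know whether the barrier argument extends to multi-index models, where several overlaps interact.

## Appendix A. Proof of Query Lower Bounds

Let $p$ be the least even integer with $2^p\ge qd$. Then $p\le d/4-2$ for large $d$. For fixed $k\ge1$, put

$$\rho_k:=a^2+\sqrt{2kp/d}\ \asymp\ \begin{cases}d^{-2r}&\text{if }r<1/4,\\ \sqrt{\log(qd)/d}&\text{if }r\ge1/4.\end{cases}$$

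In this notation, Theorem 3 says $\tau\lesssim\rho_k^{k/2}$ with $k=l^\star$, and Theorem 4 says $n\gtrsim\rho_k^{-k}$ with $k=k^\star$.

**Lemma 8 (Moments of one query).** *Let $a^2\le1/2$. Let $u\mapsto\Phi_u$ be a continuous map from $S$ to a real Hilbert space such that*

$$|\langle\Phi_u,\Phi_{u'}\rangle|\le\frac{|m|^k}{1-|m|},\qquad m=\langle u,u'\rangle.$$

*Then every vector $\phi$ satisfies $\|\langle\phi,\Phi_u\rangle\|_{L^p(\pi)}\le3\rho_k^{k/2}\|\phi\|$.*

**Proof.** Let $u,u'\sim\pi$ be independent. Cauchy–Schwarz in the $p$-th tensor power gives

$$\mathbb E\langle\phi,\Phi_u\rangle^p=\big\langle\phi^{\otimes p},\mathbb E\Phi_u^{\otimes p}\big\rangle\le\|\phi\|^p\,\big(\mathbb E\langle\Phi_u,\Phi_{u'}\rangle^p\big)^{1/2}.$$

Here $m=a^2+(1-a^2)s$, where $s=\langle v,v'\rangle$ is distributed as a coordinate of $v$. Therefore

$$|m|\le a^2+|s|,\qquad 1-|m|\ge(1-a^2)(1-|s|)\ge(1-s^2)/4.$$

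The density of $s$ absorbs the denominator. Indeed $c_d(1-s^2)^{d/2-2-p}\le c_de^{-ds^2/4}$, which is at most $\sqrt2$ times the density of $\mathcal N(0,2/d)$. For $G\sim\gamma$, using $\|G\|_{L^{kp}}\le\sqrt{kp}$, we obtain

$$\mathbb E\langle\Phi_u,\Phi_{u'}\rangle^p\le4^p\sqrt2\;\mathbb E\big(a^2+\sqrt{2/d}\,|G|\big)^{kp}\le9^p\rho_k^{kp}.\qquad\square$$

By Markov's inequality, a random variable exceeds twice its $L^p$ norm in absolute value with probability at most $2^{-p}\le1/(qd)$. This is small enough for a union bound over the queries.

### A.1. CSQ lower bound

**Proof of Theorem 3.** Write $k=l^\star$. Take the target $\pm\Phi_u$, where $\Phi_u=h_k(\langle u,\cdot\rangle)$, $u\sim\pi$, and the sign is independent and uniform. The oracle answers 0 whenever this is legal, and answers truthfully otherwise.

Consider the run of the learner in which every answer is 0. Its queries $\psi_1,\dots,\psi_q$ and its output $\hat f$ are independent of the target. If $\hat f\ne0$, then

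$$\|\hat f-\Phi_u\|^2+\|\hat f+\Phi_u\|^2=2+2\|\hat f\|^2>2.$$

So this run succeeds with probability at most $1/2$.

If $\tau\ge1$, the answer 0 is always legal. Hence $\tau<1$, which proves the theorem when $a^2>1/2$.

Now let $a^2\le1/2$ and suppose that $\tau\ge6\rho_k^{k/2}$. By (3.1), $\langle\Phi_u,\Phi_{u'}\rangle=m^k$. Lemma 8 and the union bound show that $|\langle\psi_i,\Phi_u\rangle|\le\tau$ for all $i$, with probability at least $1-1/d$. On that event the true run is the run above. The learner therefore succeeds with probability at most $1/2+1/d<2/3$, a contradiction. □

### A.2. SQ lower bound

**Lemma 9 (General queries).** *Let $a^2\le1/2$ and $k=k^\star$. For every bounded measurable $\phi(z,y)$,*

$$\|\mathbb E_u\phi-\mathbb E_0\phi\|_{L^p(\pi)}\le3\rho_k^{k/2}\|\phi\|_{L^2(P_0)}.$$

**Proof.** First let $\phi$ be a finite sum of products $A(z)B(y)$, with $A$ a polynomial of degree at most $D$ and $B$ bounded. Under $P_u$, the input and the label are independent given $W=\langle u,z\rangle$, and

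$$\mathbb E[A\mid W]=\sum_{j\le D}\mathbb E[A\,h_j(W)]\,h_j(W).$$

Hence

$$\mathbb E_u[AB]=\sum_{j\le D}\mathbb E\big[A(z)h_j(\langle u,z\rangle)\big]\;\mathbb E\big[B(y)\zeta_j(y)\big].$$

The term $j=0$ is $\mathbb E_0[AB]$, and the terms $0<j<k$ vanish. By linearity,

$$\mathbb E_u\phi-\mathbb E_0\phi=\langle\phi,\Phi_u\rangle_{L^2(P_0)},\qquad\Phi_u(z,y)=\sum_{j=k}^D\zeta_j(y)h_j(\langle u,z\rangle).$$

By (3.1), $\langle\Phi_u,\Phi_{u'}\rangle=\sum_{j=k}^D\lambda_j^2m^j$. Since $\lambda_j^2\le1$, Lemma 8 gives the inequality, whatever the value of $D$.

For general $\phi$, let $\nu=P_0+\int P_u\,d\pi(u)$. The finite sums above are dense in $L^2(\nu)$. Indeed, indicators of measurable rectangles span a dense subspace, and their $z$-factors can be approximated by polynomials because the $z$-marginal of $\nu$ is $2\gamma_d$.

Choose such sums $\phi_i\to\phi$ in $L^2(\nu)$. Then $\phi_i\to\phi$ in $L^2(P_0)$, and $\mathbb E_u\phi_i\to\mathbb E_u\phi$ in $L^2(\pi)$ by Jensen's inequality. Fatou's lemma along an almost surely convergent subsequence completes the proof. □

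**Proof of Theorem 4.** Write $k=k^\star$. If $a^2>1/2$, the claim follows from $n\ge1$. Otherwise, suppose that $n\le\rho_k^{-k}/72$. Draw $u\sim\pi$. The oracle answers $\mu_0=\mathbb E_0\phi$ whenever this is legal, and answers $\mu=\mathbb E_u\phi$ otherwise.

Consider the run in which every answer is $\mu_0$. Its queries and its output are independent of $u$. Apply Lemma 9 to $\phi-\mu_0$, whose squared norm is at most $\mu_0(1-\mu_0)$. With probability at least $1-1/d$, the error $\Delta=|\mu-\mu_0|$ of every query satisfies

$$\Delta^2\le36\rho_k^k\,\mu_0(1-\mu_0)\le\frac{\mu(1-\mu)+\Delta}{2n}\le\frac{\max\{\mu(1-\mu),\Delta\}}n.$$

The middle step uses that $t\mapsto t(1-t)$ is 1-Lipschitz on $[0,1]$. Thus $\Delta\le\max\{\sqrt{\mu(1-\mu)/n},1/n\}$. On this event all the answers are legal, so the true run is the run above. By (3.2), the learner succeeds with probability at most $1/d+2e^{-(d-1)\delta^2/2}<2/3$, a contradiction. □

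## Appendix B. Proof of Information-Theoretic Lower Bound

**Proof of Theorem 5.** The case $r_1<r_2/2$ is contained in Lemma 1. For the other case, let $J$ be the joint law of $u\sim\pi$ and $n$ samples from $P_u$. Let $J_0$ be the same law with $f$ replaced by 0. Given $u$ and the inputs, the labels are Gaussian with variance $\sigma^2$ under both laws, so

$$\mathrm{KL}(J\,\|\,J_0)=\frac{n\|f\|_{L^2(\gamma)}^2}{2\sigma^2}.$$

Let $E$ be the event that the estimator learns $u$, so that $J(E)\ge2/3$. Under $J_0$ the data are independent of $u$, so (3.2) bounds $J_0(E)$. The data processing inequality for the indicator of $E$ gives

$$\mathrm{KL}(J\,\|\,J_0)\ge J(E)\log\frac1{J_0(E)}-\log2\ge\frac{(d-1)\delta^2}3-2\log2.$$

Hence $n=\Omega(d)$. □

## Appendix C. Proofs of Upper Bounds

We prove Theorem 6 and Corollary 7 together. Fix $k\ge3$ and a function $T$ such that $T(y)$ has a finite moment of some order above four and

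$$\beta:=\mathbb E[T(y)h_k(W)]\ne0.$$

For Theorem 6, take $k=l^\star$ and $T(y)=y$. If $y$ lacks the required moment, clip it at a large constant level, which keeps $\beta\ne0$ by dominated convergence. For Corollary 7, take $k=k^\star$ and $T=\operatorname{sign}\zeta_k$, so that $\beta=\mathbb E|\zeta_k|>0$. In both cases, it suffices to succeed with $O(N)$ samples, where

$$N:=d\,a^{-2(k-2)}/\varepsilon.$$

For a unit vector $w$, write $m=\langle w,u\rangle$. Define the score and its spherical gradient by

$$R(w)=T(y)h_k(\langle w,z\rangle),\qquad g(w)=T(y)h_k'(\langle w,z\rangle)(I_d-ww^\top)z.$$

The score is a polynomial in $w$ with integrable coefficients, so we may differentiate its mean along the sphere. By (3.1),

$$\mathbb ER(w)=\beta m^k,\qquad\mathbb Eg(w)=k\beta m^{k-1}(u-mw). \tag{C.1}$$

Hölder's inequality gives, uniformly over unit vectors $w$ and $e$,

$$\mathbb ER(w)^4+\mathbb E\langle g(w),e\rangle^4\lesssim1. \tag{C.2}$$

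### C.1. Tensor power iteration

Start at $w=\theta$. Each step averages $R(w)w+g(w)/k$ over a fresh batch and normalizes the result. This vector is $T(y)$ times the $k$-th Hermite tensor of $z$ contracted with $k-1$ copies of $w$. By (C.1), its mean is $\beta m^{k-1}u$.

Put $a_j=2^ja$. Step $j=0,1,\dots$ uses $n_j=\lceil2^{-j}N\rceil$ samples, and we stop after the first step with $a_j>1/4$. The total is $O(N)$.

Suppose that $|m|\ge a_j$ before step $j$, as is true for $j=0$. By (C.2), the error $Z$ of the batch average satisfies $\mathbb E\langle Z,u\rangle^2\lesssim1/n_j$ and $\mathbb E\|Z\|^2\lesssim d/n_j$. By Chebyshev's inequality and $da_j^2\gtrsim1$, the bounds

$$|\langle Z,u\rangle|\le|\beta|a_j^{k-1}/2,\qquad\|Z\|\le\delta|\beta|a_j^{k-2}/8$$

fail with probability $O\big(d/(n_ja_j^{2k-4})\big)=O(2^{-j}\varepsilon)$.

When they hold, the component of the average along $u$ is at least $4a_j/\delta$ times as long as its orthogonal component. The new overlap therefore satisfies

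$$|m|\ge\frac{4a_j}{\sqrt{\delta^2+16a_j^2}}.$$

This is at least $a_{j+1}$ if $a_j\le1/4$, and at least $1-\delta$ otherwise. The failure probabilities sum to $O(\varepsilon)$. □

### C.2. Online SGD

With a fresh sample at each step, online spherical SGD is

$$w_0=\theta,\qquad w_{t+1}=\frac{w_t+\eta g(w_t)}{\|w_t+\eta g(w_t)\|},\qquad m_t=\langle w_t,u\rangle.$$

The next statement applies to any stochastic gradient $g(w)$ orthogonal to $w$.

**Proposition 10 (Moving barrier).** *Fix $k\ge3$, $\mu\in(0,1]$, $L\ge1$, $\varrho\in(0,1)$ and $\delta\in(0,1/2]$. Suppose that $m_0\ge a$ and that, for every unit vector $w$,*

$$\mathbb E\langle g,u\rangle^2\le L^2,\qquad\mathbb E\|g\|^4\le L^2d^2,\qquad\mathbb E\langle g,u\rangle\ge\mu m^{k-1}\ \text{ if }m\in[0,\varrho]. \tag{C.3}$$

*Let $\eta=\varepsilon a^{k-2}/d$, with $0<\varepsilon\le\mu/(2^{k-1}L)$. Then, for a deterministic $n=O(N)$,*

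$$\mathbb P(m_n\le\varrho-\delta)\lesssim\frac{\varepsilon}{da^2}.$$

**Proof.** *One step.* Put $s=1-(1+\eta^2\|g\|^2)^{-1/2}$, so that $0\le s\le\min\{1,\eta^2\|g\|^2/2\}$. Given the current iterate, the overlap changes by

$$\Delta=(1-s)\eta\langle g,u\rangle-sm.$$

We have $\|s\|_{L^2}\le\eta^2Ld/2$ and $\eta d\le1$, so $\mathbb E\Delta^2\le3L^2\eta^2$ at every iterate. If $m\in[a/2,\varrho]$, the choice of $\eta$ gives $\eta L\le m$ and $\eta Ld\le\mu m^{k-2}/2$. For such $m$, Cauchy–Schwarz yields

$$\mathbb E\Delta\ge\eta\mu m^{k-1}-\tfrac12\eta^2Ld\,(m+\eta L)\ge\tfrac12\eta\mu m^{k-1}. \tag{C.4}$$

*The barrier.* With $c=2^{-k}\mu$, define

$$b_0=a,\qquad b_{t+1}=b_t+c\eta b_t^{k-1},$$

and let $n$ be the first index with $b_n\ge\varrho$. For $b\le1$, this sequence spends at most $1+1/(c\eta b^{k-2})\le2/(c\eta b^{k-2})$ steps in $[b,2b)$. Summing over $b=a,2a,4a,\dots$ gives

$$n\le\frac4{c\eta a^{k-2}}=\frac{4N}c.$$

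*The test function.* Fix a smooth nondecreasing function $V$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put

$$X_t=\frac{b_t-m_t}{\delta a}.$$

Let $t<n$. If $V'(X_t)\ne0$, then $0<X_t<1$, so $b_t/2\le m_t\le b_t<\varrho$. By (C.4), the conditional mean of $m_{t+1}-m_t$ is then at least $c\eta b_t^{k-1}=b_{t+1}-b_t$. Thus, in every case,

$$V'(X_t)\,\mathbb E[X_{t+1}-X_t\mid w_t]\le0.$$

Taylor's formula now gives

$$\mathbb EV(X_{t+1})-\mathbb EV(X_t)\le\tfrac12\|V''\|_\infty\,\mathbb E(X_{t+1}-X_t)^2\lesssim\eta^2/a^2.$$

Since $V(X_0)=0$, and $m_n\le\varrho-\delta$ implies $X_n\ge1$,

$$\mathbb P(m_n\le\varrho-\delta)\le\mathbb EV(X_n)\lesssim\frac{N\eta^2}{a^2}=\frac\varepsilon{da^2}.\qquad\square$$

**Proof of the SGD guarantee.** Replacing $(u,f)$ by $(-u,f(-\,\cdot))$ preserves the law of the data and changes at most the sign of $\beta$. We may therefore assume $\langle\theta,u\rangle=a$.

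Run SGD once with $T$ and once with $-T$. One of the two runs has $\beta>0$. For that run, (C.1) and (C.2) give (C.3) with $\varrho=1-\delta$, because

$$\mathbb E\langle g,u\rangle=k\beta m^{k-1}(1-m^2),\qquad\|g\|^4\le d\sum_ig_i^4.$$

Since $da^2\gtrsim1$, Proposition 10 shows that this run ends with overlap at least $1-2\delta$, with probability $1-O(\varepsilon)$.

To choose between the two outputs, average $R$ at each of them over $\lceil1/\varepsilon\rceil$ fresh samples, and keep the one whose average is larger in absolute value. By (C.2) and Chebyshev's inequality, both averages are within $|\beta|\delta$ of their means, with probability $1-O(\varepsilon)$. By (C.1), the chosen vector then satisfies

$$|m|\ge|m|^k\ge(1-2\delta)^k-2\delta\ge1-(2k+2)\delta.$$

Replacing $\delta$ by $\delta/(2k+2)$ completes the proofs of Theorem 6 and Corollary 7. □

**Remark (General losses).** Appendix C.2 of [18] treats any loss whose mean $\varphi(m)$ is $C^{k+1}$, has $\varphi^{(k)}(0)<0$ as its first nonzero derivative at 0, and satisfies $\varphi'<0$ on an interval $(0,\varrho')$. Its Assumption B bounds the second moment of the gradient noise along $u$, and a moment of order above four of its norm.

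These hypotheses imply (C.3) for the negative spherical gradient, for every $\varrho<\varrho'$. The moment bounds hold because the mean gradient is bounded. The drift equals $-\varphi'(m)(1-m^2)$, and $-\varphi'(m)/m^{k-1}$ extends to a positive continuous function on $[0,\varrho]$. Proposition 10 therefore gives weak recovery for all these losses, and strong recovery when $\varrho'=1$.
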